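# On a Uniformly Convex Space Whose Projections Cannot Be Made Uniformly Averaged by Renorming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a separable, uniformly convex and uniformly smooth Banach space $X$ such that, for every equivalent norm and every $\omega<1$, some norm-one projection onto a line is not $\omega$-averaged. If the equivalent norm is uniformly convex, then a generic line admits no averaged norm-one projection at all. We also give three conditional expectations on $L_2(\Omega;X)$ for which viscosity approximation with $\lambda$-relaxed cyclic projections converges when $0<\lambda\le1$ and has unbounded trajectories whenever $1<\lambda<2$. In contrast, every firmly nonexpansive mapping in $L_p$, $1<p<\infty$, is averaged with a constant depending only on $p$.

## 1. Introduction

Let $C$ be a subset of a real Banach space $Z$, and let $T:C\to Z$. We use the following notions.

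- $T$ is *quasinonexpansive* if $\operatorname{Fix}(T)\neq\emptyset$ and $\|Tx-z\|\le\|x-z\|$ for $x\in C$ and $z\in\operatorname{Fix}(T)$.
- Such a mapping is *strongly quasinonexpansive* if $x_n-Tx_n\to0$ for every bounded sequence $\{x_n\}$ satisfying $\|x_n-z\|-\|Tx_n-z\|\to0$ for some fixed point $z$.
- For $\omega\in(0,1)$, $T$ is *$\omega$-averaged* if $T=(1-\omega)I+\omega S$ with $S:C\to Z$ nonexpansive. It is *averaged* if this holds for some $\omega\in(0,1)$. For linear $T$, it makes no difference if $S$ is only required to be quasinonexpansive.
- $T$ is *firmly nonexpansive* [1] if $\|Tx-Ty\|\le\|t(x-y)+(1-t)(Tx-Ty)\|$ for all $x,y\in C$ and $t>0$.

Resolvents of accretive operators and linear projections of norm one are firmly nonexpansive.

For a self-mapping $T$ of a closed convex set $C$ and a contraction $f:C\to C$, the viscosity approximation process of Moudafi [2] is

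$$x_1\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n. \tag{1.1}$$

We always assume that $\{\alpha_n\}\subset(0,1)$ satisfies

(C1) $\alpha_n\to0$,

(C2) $\sum_n\alpha_n=\infty$.

Maingé [3] studied (1.1) for $T=(1-\omega)I+\omega S$ with $S$ quasinonexpansive. Wongchan and Saejung repaired his proof for $\omega\in[1/2,1)$ and replaced this representation by a qualitative hypothesis.

**Theorem 1.1** (see [4, Theorem 2.3]). *In a Hilbert space, if $T$ is strongly quasinonexpansive and $I-T$ is demiclosed at zero, then (1.1) converges strongly to a fixed point of $T$.*

To compare the two hypotheses, they show that an orthogonal projection onto a line is not $\omega$-averaged for $\omega<1/2$ [4, Example 2.9]. However, that projection is $1/2$-averaged, as is every firmly nonexpansive mapping in a Hilbert space. Thus projections and resolvents cannot separate the two hypotheses in that setting.

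Bruck and Reich [5] proved that, in a uniformly convex space, firmly nonexpansive mappings are strongly nonexpansive, and hence strongly quasinonexpansive when they have a fixed point. Are they also averaged? This would be a stronger conclusion, since an $\omega$-averaged mapping remains nonexpansive after over-relaxation by any factor up to $1/\omega$. For linear operators, the two properties correspond to the classes (S) and (D) studied by Badea and Lyubich [6]. A related comparison for nonlinear mappings appears in [7].

In the classical spaces the answer is positive. The proof is an application of Stein's method of analytic families [8].

**Proposition 1.2.** *Let $(Y,H)$ be a compatible couple of complex Banach spaces, where $H$ is a Hilbert space, and let $0<\theta<1$. Suppose that $Z$ is a quotient of a closed real subspace of the complex interpolation space $[Y,H]_\theta$. Then every firmly nonexpansive mapping $T:C\to Z$ is $\cos^2(\pi\theta/4)$-averaged.*

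This covers $L_p$ for $1<p<\infty$, $p\ne2$, with $\theta=2\min\{1/p,1-1/p\}$.

*Proof.* Put $s=\tan^2(\pi\theta/4)$, and let $P$ be a conditional expectation. The function $\beta(z)=-\tan^2(\pi z/4)$ is bounded and holomorphic on the strip $0\le\operatorname{Re}z\le1$. It takes values in $[0,1]$ on the left edge and has modulus one on the right edge. Hence $P+\beta(z)(I-P)$ has norm at most one on $L_2(Y)$ along the left edge, and on $L_2(H)$ along the right edge. Interpolating and passing to subspaces and quotients, we obtain

$$\|P-s(I-P)\|_{L_2(Z)\to L_2(Z)}\le1. \tag{1.2}$$

Take $P$ to be the mean, and apply (1.2) to a function with values $x+(1-t)h$ and $x-th$, taken with probabilities $t$ and $1-t$. This gives

$$t\|x-s(1-t)h\|^2+(1-t)\|x+sth\|^2\le t\|x+(1-t)h\|^2+(1-t)\|x-th\|^2.$$

The space $[Y,H]_\theta$ is uniformly smooth [9], and therefore so is $Z$. Subtracting $\|x\|^2$, dividing by $t$ and letting $t\downarrow0$ yields

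$$\|x-sh\|^2+(1+s)\frac{d}{dt}\Big|_{t=0}\|x+th\|^2\le\|x+h\|^2.$$

For $x=Tu-Tv$ and $h=u-v-x$, firm nonexpansiveness makes the derivative nonnegative. Thus $T-s(I-T)$ is nonexpansive, that is, $T$ is $(1+s)^{-1}$-averaged. □

*Example 1.3.* Give $\mathbb R^2$ a smooth, strictly convex norm whose unit circle near $(1,0)$ is $x=1-y^2$ for $y\ge0$ and $x=1-y^4$ for $y\le0$. For every $s>0$ we have $\|(1,st)\|>\|(1,-t)\|$ when $t>0$ is small. So the norm-one projection $(x,y)\mapsto(x,0)$ is not averaged.

This example only reflects a poor choice of norm. Every superreflexive space has an equivalent norm in which all firmly nonexpansive mappings are strongly nonexpansive, by [5] and Enflo's theorem [10]. The real question is whether the norm can be improved further, so that the conclusion of Proposition 1.2 holds with some constant $\omega<1$.

The purpose of this paper is to show that it cannot, even for projections onto lines. In our space, every equivalent uniformly convex norm admits a norm-one projection that is not $\omega$-averaged for any $\omega<1$. The obstruction is visible in the process (1.1): for three suitable conditional expectations, every over-relaxation $\lambda\in(1,2)$ destroys convergence.

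## 2. Result

We say that a norm satisfies $(\mathrm N_\kappa)$ if

$$\|x+y\|^2+\|x-y\|^2\le2\kappa\left(\|x\|^2+\|y\|^2\right)\quad\text{for all }x,y.$$

This condition is preserved by $\ell_2$-sums. For $\kappa<2$ it implies that the space is uniformly non-square. We need two known facts.

**Lemma 2.1** (see [10–12]). *A uniformly non-square Banach space is superreflexive and has an equivalent norm that is both uniformly convex and uniformly smooth.*

**Lemma 2.2** (see [13, Chapters 4 and 5]). *For couples of finite-dimensional complex normed spaces, an operator with endpoint norms $c_0,c_1$ has norm at most $c_0^{1-\theta}c_1^\theta$ between the interpolation spaces. Interpolation commutes isometrically with finite $\ell_2$-sums, and $[\ell_1,\ell_2]_\theta=\ell_p$ for $1/p=1-\theta/2$.*

Applying this to $(x,y)\mapsto(x+y,x-y)$ shows that $[Z_0,Z_1]_\theta$ satisfies $(\mathrm N_\kappa)$ with $\kappa=2^{1-\theta}$ whenever $Z_1$ is a Hilbert space.

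Our main results are the following.

**Theorem 2.3.** *There is a separable, uniformly convex and uniformly smooth real Banach space $X$ such that every equivalent norm $|\cdot|$ on $X$ has these properties.*

(i) *For each $\omega\in(0,1)$ there is a line through the origin onto which no norm-one projection is $\omega$-averaged.*

(ii) *If $|\cdot|$ is locally uniformly convex, then for all $x$ in a residual subset of the unit sphere, no norm-one projection onto $\mathbb Rx$ is averaged.*

**Theorem 2.4.** *Let $X$ be the space of Theorem 2.3, with any equivalent norm. There are a probability space $\Omega$ and conditional expectations $P_1,P_2,P_3$, not depending on that norm, such that the following hold on $C=L_2(\Omega;X)$ for*

$$T_\lambda=\big((1-\lambda)I+\lambda P_3\big)\big((1-\lambda)I+\lambda P_2\big)\big((1-\lambda)I+\lambda P_1\big).$$

(i) *If $0<\lambda\le1$, then (1.1) with $T=T_\lambda$ converges strongly to a fixed point, for every contraction $f$ and every $x_1$.*

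(ii) *If $1<\lambda<2$, then $\liminf_n\|T_\lambda^n\|^{1/n}>1$. With $T=T_\lambda$ and $f=0$, the sequence (1.1) is unbounded for a residual set of initial points.*

Let us describe the idea. We build spaces in which switching from one projection to the next in cyclic order acts like multiplication by $e^{\mathrm i\varepsilon}$, with a loss of only order $\varepsilon^3$. Over-relaxation turns this rotation into a gain of order $\varepsilon^2$. The required norms are first defined on trees, and are then glued together on a finite graph of large girth.

Several ingredients come from earlier work. The operators $L_z$ below are those of Pytlik and Szwarc [14], and the truncation by analytic continuation follows an idea of de Cannière and Haagerup [15]. The phase is a counting quasimorphism in the style of Brooks [16], exponentiated as in Kazhdan's $\varepsilon$-representations [17]. The logarithmic cutoff is modeled on Kalton and Peck [18]. The next lemma is a nearly isometric form of Kalton's argument that type implies convexity [19].

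From now on,

$$\theta=1/6,\qquad p=12/11,\qquad\kappa=2^{5/6}.$$

**Lemma 2.5.** *There is an absolute constant $a>1$, with $a^2\le1.02$, for which the following holds. Let $q$ be an absolutely homogeneous function on a complex vector space, positive away from zero, such that*

$$q(x+y)\le a\big(q(x)+q(y)\big),\qquad q(x+y)^2+q(x-y)^2\le2\kappa a^2\big(q(x)^2+q(y)^2\big). \tag{2.1}$$

*Then $\|x\|=\inf\{\sum_jq(x_j):x=\sum_jx_j\}$, taken over finite sums, is a norm satisfying $(\mathrm N_{1.9})$.*

*Proof.* Put $b=2^{-1/12}a$. Choose first $m\in\mathbb N$ and then $a>1$ so that $a^2\le1.02$ and

$$a^{m+1}+\sum_{j>m}a^{j-m+1}b^j\le1.02.$$

By (2.1), $\min_\pm q(x\pm y)\le2b\max\{q(x),q(y)\}$. By induction, any $2^j$ vectors $x_l$ with $q(x_l)\le1$ admit signs for which $q(\sum\pm x_l)\le(2b)^j$. We may assume that the set $J$ of indices with a minus sign has at most $2^{j-1}$ elements. Then

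$$2^{-j}\sum_lx_l=2^{-(j-1)}\sum_{l\in J}x_l+y_j,\qquad q(y_j)\le b^j.$$

Padding with zeros and repeating, we write every such average with $j\ge m$ as $y+y_{m+1}+\dots+y_j$. Here $y$ is an average of $2^m$ vectors from $\{q\le1\}$, so $q(y)\le a^m$. The first inequality in (2.1), applied successively from the left, shows that the original average has $q\le1.02$.

If $x$ is a convex combination of points of $\{q\le1\}$ and $0<t<1$, then $tx$ is such a dyadic average: round the weights up and shrink the vectors accordingly. Hence $q(x)\le1.02$. It follows that $\|\cdot\|\le q\le1.02\|\cdot\|$. Finally, $\kappa(1.02)^3<1.9$. □

We now set up the construction. Fix $\varepsilon\in(0,1/2)$ and $n\in\mathbb N$, and put

$$\gamma=\varepsilon^3,\qquad r=1-\gamma,\qquad d=6(n+1)3^n.$$

Let $\Gamma$ be a finite group with subgroups $\Gamma_1,\Gamma_2,\Gamma_3$ of order $d$, with indices read modulo 3. Let $G$ be the bipartite graph whose vertex set $V$ consists of the elements of $\Gamma$ and the left cosets of the three subgroups. An element $b$ is joined to $b\Gamma_l$ by an edge with label $l$. Elements have degree 3 and cosets have degree $d$. Left multiplication acts on $G$ and preserves labels.

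Cycles in $G$ give reduced relations among the three subgroups. Since $\mathbb Z_d*\mathbb Z_d*\mathbb Z_d$ is residually finite, we can make the girth of $G$ as large as we wish. The parameters $U,R,M,Q,N$ below depend only on $\varepsilon$ and $n$, and the girth is chosen after all of them.

Suppose that a path passes through an element of $\Gamma$, arriving with label $l$. Its *turn* there is $+1$ if it leaves with label $l+1$, and $-1$ if it leaves with label $l-1$. Turns at cosets and at endpoints are zero. Let $\psi$ of a path be the sum of its turns. Reversing a path changes the sign of $\psi$.

By a *forest* we mean an acyclic subgraph $F$ of $G$ with vertex set $V$ and one chosen root in each component. Write $\pi v$ for the parent of a nonroot $v$. On $\mathbb C^V$, define $Ae_v=e_{\pi v}$ at nonroots and $Ae_v=0$ at roots. For $|z|<1$, let $\Delta_z$ be the diagonal operator equal to $\sqrt{1-z^2}$ at nonroots and to 1 at roots. Put

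$$L_z=L_z^F=\Delta_z(I-zA)^{-1}.$$

Since $A$ is nilpotent, $L_z$ and $L_z^{-1}$ are holomorphic in the unit disc.

Call $t:V\to[-3,3]$ *tame* for $F$ if there is a set $\Pi$, meeting each component in a path that starts at the root, with two properties:

- every nonroot $v$ with $t(v)\ne t(\pi v)$ has $\pi v\in\Pi$;
- no vertex has more than three such children $v$.

Functions on $V$ are identified with multiplication operators.

**Lemma 2.6.** *There is a convex open neighborhood $U$ of $[0,r]$, contained in $\{|z|<1-\gamma/2\}$ and depending only on $\varepsilon$, such that the following $\ell_2$ operator norm bounds hold for $z\in U$.*

(i) *If $F$ and $F'$ differ only in their roots, then $\|L_z^{F'}(L_z^F)^{-1}\|\le1+\varepsilon$.*

(ii) *If $t$ is tame for $F$ and $m=e^{\mathrm i\varepsilon t}-1$, then $\|L_zmL_z^{-1}\|\le45\varepsilon\gamma^{-3/2}$.*

*Proof.* (i) Let $z$ be real. Suppose that $u$ and $v$ lie in one component, and that their first common ancestor is at distance $k$ from the root. Then

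$$\langle L_ze_u,L_ze_v\rangle=z^{\operatorname{dist}_F(u,v)}\Big((1-z^2)\sum_{j<k}z^{2j}+z^{2k}\Big)=z^{\operatorname{dist}_F(u,v)}. \tag{2.2}$$

Vertices in different components give orthogonal vectors. Thus $W_z=L_z^{F'}(L_z^F)^{-1}$ is unitary for real $z$.

For complex $z$,

$$W_z=\Delta_z'\big(I+z(I-zA')^{-1}(A'-A)\big)\Delta_z^{-1}.$$

Let $\Pi$ be the union of the paths joining the old roots to the new ones. The operator $A'-A$ vanishes on $e_v$ for $v\notin\Pi$. Both $A$ and $A'$ map $\mathbb C^\Pi$ into itself with norm at most one. Hence $\|W_z\|$ is bounded on $|z|\le1-\gamma/4$ by a constant depending only on $\gamma$. By Cauchy's estimate for the derivative, (i) holds on a sufficiently thin neighborhood of $[0,r]$.

(ii) We have $\|m\|_\infty\le3\varepsilon$ and

$$L_zmL_z^{-1}=m+z\Delta_z(I-zA)^{-1}(Am-mA)\Delta_z^{-1}.$$

Since $(Am-mA)e_v=(m(v)-m(\pi v))e_{\pi v}$ at nonroots, tameness shows that this commutator has range in $\mathbb C^\Pi$ and norm at most $2\sqrt3\,\|m\|_\infty$. On $\mathbb C^\Pi$, the norm of $(I-zA)^{-1}$ is at most $2/\gamma$. Also $\|\Delta_z\|\|\Delta_z^{-1}\|\le2\gamma^{-1/2}$. The assertion follows from $1+8\sqrt3<15$. □

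For holomorphic $h:U\to\mathbb C^V$, put

$$[h]^2=\|h(r)\|_2^2+\gamma\int_U\|h(z)\|_2^2\,d\operatorname{area}(z).$$

Let $\mathcal A$ be the Hilbert space of scalar holomorphic functions for which the same expression is finite. Let $\mathcal A_R$ be its closed subspace of functions vanishing to order at least $R$ at zero.

Evaluation at $r$ has norm at most one on $\mathcal A$. By the identity theorem, $\bigcap_R\mathcal A_R=\{0\}$. Therefore the projections of its representing vector onto $\mathcal A_R^\perp$ converge to that vector. Since $[z^j]\le3$ for all $j$, we can fix $R>2n+2$ and a functional $\Lambda$ on $\mathcal A$, of norm at most one and vanishing on $\mathcal A_R$, such that $K(j)=\Lambda(z^j)$ satisfies

$$|K(j)-r^j|\le\tfrac12\,3^{-n}\quad(j\ge0),\qquad K(j)=0\quad(j\ge R). \tag{2.3}$$

In particular $|K(j)|\le2$.

For a forest $F$, define a Hilbert norm on $\mathbb C^V$ by

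$$\|x\|_{H_F}=\inf\{[h]:h(z)-L_zx=O(z^R)\text{ at }0\}.$$

We call a function $h$ in this infimum *admissible* for $x$. Every admissible $h$ has $h(0)=x$.

The Taylor coefficients $L^{(j)}$ of $L_z$, for $j<R$, have matrix entries of modulus at most one, supported on pairs of vertices at distance less than $R$. The Taylor polynomial of $L_zx$ is admissible, and evaluation at zero is continuous on $\mathcal A$. Hence there is $M\ge1$, depending only on $\varepsilon$ and $n$, such that

$$M^{-1}\|x\|_2\le\|x\|_{H_F}\le M\|x\|_2. \tag{2.4}$$

Multiplying admissible functions by a holomorphic operator function gives, for every linear $B$,

$$\|B\|_{H_F\to H_{F'}}\le\sup_{z\in U}\|L_z^{F'}B(L_z^F)^{-1}\|. \tag{2.5}$$

Let $\psi_F(v)$ be $\psi$ of the path in $F$ from $v$ to its root. Set

$$Y_F=[\ell_1(V),H_F]_\theta,\qquad\|x\|_F=\|e^{\mathrm i\varepsilon\psi_F}x\|_{Y_F}.$$

Assume that the girth exceeds $2R$. For $b\in\Gamma$, define

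$$g_b(x)=\sum_{\operatorname{dist}(v,b)<R}K(\operatorname{dist}(v,b))\,e^{\mathrm i\varepsilon\psi(v\to b)}x_v,$$

where $v\to b$ is the unique geodesic in $G$.

**Lemma 2.7.** *The norm $\|\cdot\|_F$ satisfies $(\mathrm N_\kappa)$, $\|x\|_F\le M\|x\|_p$ and $\|e_v\|_F\le2$. If $b$ is a root and $F$ contains all edges with both ends within distance $R$ of $b$, then $|g_b(x)|\le2\|x\|_F$.*

*Proof.* The first two assertions follow from Lemma 2.2 and (2.4). We have $\|L_re_v\|_2=1$ by (2.2), and $\|L_ze_v\|_2^2\le4/\gamma$ on $U$. Hence $\|e_v\|_{H_F}\le4$, and $\|e_v\|_F\le4^\theta\le2$.

If $b$ is a root, then $(L_zx)_b=\sum_vz^{\operatorname{dist}_F(v,b)}x_v$, summed over its component. Apply $\Lambda$ to the $b$th coordinate of an admissible function. This shows that

$$x\mapsto\sum_vK(\operatorname{dist}_F(v,b))x_v$$

has norm at most one on $H_F$. Its norm on $\ell_1$ is at most 2, so the same bound holds on $Y_F$. Its value at $e^{\mathrm i\varepsilon\psi_F}x$ is $g_b(x)$. □

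The next lemma is the key step. The phase depends on the roots, but only through multipliers that are very small on $\ell_1$.

**Lemma 2.8.** *Let $\delta=(1+5\varepsilon^{1/4})^6-1$. There is an integer $Q\ge R$, depending only on $\varepsilon$ and $n$, with the following property. Call a forest adapted to a set $S\subset V$ if it contains every edge with both ends within distance $Q$ of $S$. If $F$ and $F'$ are adapted to $S$, then*

$$\|x\|_{F'}\le(1+\delta)\|x\|_F\quad\text{for all }x\text{ supported in }S.$$

*Proof.* We proceed in three steps.

*Step 1: multipliers.* A unimodular function that is constant on the components of $F$ commutes with $L_z$, and so acts isometrically on $Y_F$. If $t$ is tame, then $e^{\mathrm i\varepsilon t}-1$ has norm at most $3\varepsilon$ on $\ell_1$. By Lemma 2.6(ii) and (2.5), it has norm at most $45\varepsilon\gamma^{-3/2}$ on $H_F$. The same is true with $-t$ in place of $t$. Interpolation gives

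$$\|e^{\pm\mathrm i\varepsilon t}\|_{Y_F\to Y_F}\le1+3\varepsilon(15\gamma^{-3/2})^{1/6}\le1+5\varepsilon^{1/4}. \tag{2.6}$$

*Step 2: changing roots.* Suppose that $F$ and $F'$ differ only in their roots. Consider a component with roots $o$ and $o'$, joined by the path $\Pi$. For a vertex $v$ in this component, let $c$ be the nearest vertex of $\Pi$. Splitting the three paths between $v$, $o$ and $o'$ at $c$ gives

$$\psi_{F'}(v)-\psi_F(v)=\psi(o\to o')+t(v),$$

where $t(v)$ is a signed sum of three turns at $c$.

The number $t(v)$ depends only on $c$ and on the edge, if any, through which the path from $v$ reaches $c$. It is zero if $c$ is a coset. Thus $t(v)\ne t(\pi v)$ forces $\pi v\in\Pi$. An element of $\Gamma$ has at most three children, and at a coset only the child on $\Pi$ can have a different value of $t$. So $t$ is tame.

By Lemma 2.6(i), (2.5) and interpolation, the identity $Y_F\to Y_{F'}$ has norm at most $1+\varepsilon$. Together with (2.6), this gives

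$$\|x\|_{F'}\le(1+\varepsilon)(1+5\varepsilon^{1/4})\|x\|_F\quad(x\in\mathbb C^V). \tag{2.7}$$

*Step 3: deleting distant edges.* Let $Q=Q'+R$ and $\xi(v)=\max\{0,1-\operatorname{dist}(v,S)/Q'\}$. Consider any forest. If $h$ is admissible for $x$, then

$$\xi h+\sum_{j<R}z^j\big(L^{(j)}\xi-\xi L^{(j)}\big)x$$

is admissible for $\xi x$. The commutators have entries of modulus at most $R/Q'$, with at most $(d+1)^R$ nonzero entries in each row and column. By (2.4), we can fix $Q'$, depending only on $\varepsilon$ and $n$, so that $\xi$ has norm at most $1+\varepsilon$ on the Hilbert space of every forest. Its norm on $\ell_1$ is at most one.

Now let $F$ be adapted to $S$. Let $F_1$ consist only of the edges with both ends within distance $Q$ of $S$. Root each component of $F_1$ at its vertex closest to the corresponding root of $F$.

For $y$ supported within distance $Q'$ of $S$, we have $L_z^Fy-L_z^{F_1}y=O(z^R)$, so $\|y\|_{H_F}=\|y\|_{H_{F_1}}$. By interpolation, $\xi$ has norm at most $1+\varepsilon$ from $Y_F$ to $Y_{F_1}$, and also in the reverse direction. Since $\xi=1$ on $S$, these two norms agree within the factor $1+\varepsilon$ on vectors supported in $S$.

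On a component of $F_1$ with root $o$, we have

$$\psi_F(v)=\psi_{F_1}(v)+\psi_F(o)+t(v),$$

where $t(v)$ is the turn at $o$ of the path from $v$ to its $F$-root. This $t$ is tame for $F_1$, with $\Pi$ the set of roots. By (2.6), $\|x\|_F$ and $\|x\|_{F_1}$ agree within the factor $(1+\varepsilon)(1+5\varepsilon^{1/4})$ for $x$ supported in $S$.

The same holds for $F'$ and the corresponding forest $F_1'$. Since $F_1$ and $F_1'$ differ only in their roots, (2.7) completes the proof. □

Fix $\varepsilon_0\in(0,1/2)$ so small that $(1+\delta)^4\le a$ for $\varepsilon\le\varepsilon_0$, where $a$ is the constant of Lemma 2.5.

**Lemma 2.9.** *If $\varepsilon\le\varepsilon_0$ and the girth of $G$ is large enough, then $\mathbb C^V$ has a $\Gamma$-invariant norm satisfying $(\mathrm N_{1.9})$ for which $\|e_v\|\le3$ and $\|g_b\|\le4$ for all $v\in V$ and $b\in\Gamma$.*

*Proof.* Take $N\ge\max\{2M/\delta,\,2(d+1)^R\}$ and $n_0=4e^{2N}+1$. Suppose that the girth exceeds $n_0(d+1)^Q$. If $|S|\le n_0$, then the $Q$-neighborhood of $S$ has too few vertices to contain a cycle. So there is a forest adapted to $S$, and its roots may be chosen freely. Select one such forest and denote its norm by $\|\cdot\|_S$.

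Let $\vartheta(t)=\max\{0,1+N^{-1}\log t\}$ for $0<t\le1$, and $\vartheta(0)=0$. Put $\Theta(0)=0$ and

$$\Theta(x)_v=\vartheta\!\left(\frac{|x_v|}{\|x\|_p}\right)x_v,\qquad q(x)^2=\|\Theta(x)\|_{\operatorname{supp}\Theta(x)}^2+\|x\|_p^2.$$

The support of $\Theta(x)$ has at most $e^{pN}$ elements, so $q$ is well defined. It is absolutely homogeneous.

We claim that on each two-dimensional subspace $W$, the function $q$ is close to a norm satisfying $(\mathrm N_\kappa)$. Choose an Auerbach basis $y,y'$ of $(W,\|\cdot\|_p)$, and put $w_v=\min\{1,|y_v|+|y'_v|\}$. Then $\|w\|_p\le2$, and $|x_v|\le w_v$ for each unit vector $x\in W$. For such $x$ and $x_v\neq0$,

$$|x_v|\big(\vartheta(w_v)-\vartheta(|x_v|)\big)\le\frac{|x_v|}{N}\log\frac{w_v}{|x_v|}\le\frac{w_v}{N}.$$

Consequently,

$$\|\Theta(x)-\vartheta(w)x\|_p\le\frac2N\|x\|_p\quad(x\in W). \tag{2.8}$$

The set $S=\{v:w_v>e^{-N}\}$ has at most $4e^{2N}$ elements, and it contains the supports of both vectors in (2.8). The norm

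$$q_W(x)=\big(\|\vartheta(w)x\|_S^2+\|x\|_p^2\big)^{1/2}$$

satisfies $(\mathrm N_\kappa)$. By Lemma 2.8, replacing $\operatorname{supp}\Theta(x)$ by $S$ in the definition of $q$ changes its value by a factor of at most $1+\delta$. By (2.8) and $2M/N\le\delta$, replacing $\Theta(x)$ by $\vartheta(w)x$ costs at most another such factor. Thus $q$ and $q_W$ agree within the factor $(1+\delta)^2$ on $W$, as claimed.

It follows that $q$ satisfies (2.1). Lemma 2.5 gives a norm satisfying $(\mathrm N_{1.9})$, with $\|e_v\|\le q(e_v)\le3$.

To estimate $g_b$, choose a forest adapted to $\{b\}\cup\operatorname{supp}\Theta(x)$ that has $b$ as a root. Lemmas 2.7 and 2.8 give

$$|g_b(\Theta(x))|\le2(1+\delta)q(x)\le3q(x).$$

Since $t(1-\vartheta(t))\le1/N$, we also have

$$|g_b(x-\Theta(x))|\le2(d+1)^RN^{-1}\|x\|_p\le q(x).$$

So $|g_b|\le4q$, and the definition of the norm gives $\|g_b\|\le4$.

Finally, average the square of the norm over the action of $\Gamma$. This preserves $(\mathrm N_{1.9})$ and the bound on $e_v$. It also preserves the bound on $g_b$, because $g_{cb}(c\cdot x)=g_b(x)$ for $c\in\Gamma$. □

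Denote the resulting normed space by $E(\varepsilon,n)$. For functions $u:\Gamma\to E(\varepsilon,n)$, define the conditional expectations

$$(P_lu)(b)=\frac1d\sum_{c\in\Gamma_l}u(bc).$$

Given $s\in(0,1)$, put

$$u_0(b)=\frac1d\sum_{c\in\Gamma_3}e_{bc},\qquad u_k=\big(P_k-s(I-P_k)\big)u_{k-1}. \tag{2.9}$$

We have $u_k(b)=b\cdot u_k(1)$. Hence $\|u_k(b)\|$ does not depend on $b$, and $\|u_0(b)\|\le3$.

**Lemma 2.10.** *Fix $s\in(0,1)$. For every sufficiently small $\varepsilon>0$ there are $\varrho>1$ and $c_0,c_1>0$, independent of $n$, such that in $E(\varepsilon,n)$,*

$$\|u_k(b)\|\ge c_0\varrho^k-c_1\qquad(0\le k\le n,\ b\in\Gamma).$$

*Proof.* Define $\tau$ on the integers modulo 3 by $\tau(0)=1$ and $\tau(\pm1)=\tau_\pm=r^2e^{\pm\mathrm i\varepsilon}$. We first show that, for $0\le m\le n$ and $l_0=3$,

$$\Big|g_1\big((P_{l_m}\cdots P_{l_1}u_0)(1)\big)-r^2\prod_{j=1}^m\tau(l_j-l_{j-1})\Big|\le3^{-n}. \tag{2.10}$$

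Since $P_l^2=P_l$ and $P_3u_0=u_0$, we may assume that consecutive labels differ. The vector inside $g_1$ is then the mean of $e_{b_m\cdots b_0}$, where the $b_j\in\Gamma_{l_j}$ are independent and uniformly distributed.

If no $b_j$ is the identity, the geodesic from $b_m\cdots b_0$ to $1$ has length $2m+2<R$ and uses the labels $l_0,\dots,l_m$ in this order. By (2.3), the error in this case is at most $3^{-n}/2$. The remaining case has probability at most $(n+1)/d$, and the error there is at most 3. Our choice of $d$ gives (2.10).

Let $\lambda=1+s$, and expand the product of the operators $\lambda P_j-sI$ in (2.9). For $k\le n$, the absolute values of the coefficients have sum at most $3^n$. Hence

$$|g_1(u_k(1))-r^2\sigma_k|\le1, \tag{2.11}$$

where

$$\sigma_k=\sum_{m=0}^k\ \sum_{0=j_0<j_1<\dots<j_m\le k}\lambda^m(-s)^{k-m}\prod_{l=1}^m\tau(j_l-j_{l-1}).$$

To compute $\sigma_k$, put

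$$\Psi(t)=\lambda\sum_{j\ge1}(-s)^{j-1}\tau(j)t^j=\lambda\,\frac{\tau_+t-s\tau_-t^2+s^2t^3}{1+s^3t^3}.$$

Summing over the gaps between the indices gives

$$\sum_{k\ge0}\sigma_kt^k=\frac1{(1-\Psi(t))(1+st)}=\frac{1-st+s^2t^2}{1-\lambda\tau_+t+\lambda s\tau_-t^2-s^2t^3}. \tag{2.12}$$

At $\tau_\pm=1$, the denominator is $(1-t)(1-st+s^2t^2)$, and the zeros of the second factor have modulus $1/s>1$. Thus, for small $\varepsilon$, the function (2.12) has a simple pole $1/\mu$ near 1, and any other pole lies outside the closed unit disc. It follows that $\sigma_k=c\mu^k+o(1)$ with $c\neq0$.

It remains to show that $|\mu|>1$. The number $\mu$ is the root near 1 of

$$\mu^3-\lambda\tau_+\mu^2+\lambda s\tau_-\mu-s^2=0,$$

and it depends holomorphically on $(\tau_+,\tau_-)$. Replacing $r^2$ by 1 changes it by $O(\varepsilon^3)$. So take $\tau_\pm=e^{\pm z}$, and write $\log\mu=\nu_1z+\nu_2z^2+O(z^3)$. With $\beta=1-s+s^2$, comparison of coefficients gives $\nu_1=\lambda^2/\beta$ and

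$$-2\beta\nu_2=9\nu_1^2-\lambda(2\nu_1+1)^2+\lambda s(\nu_1-1)^2=\frac{9\lambda s(1-s^3)}{\beta^2}.$$

Here we used $2\nu_1+1=3(1+s+s^2)/\beta$ and $\nu_1-1=3s/\beta$. Setting $z=\mathrm i\varepsilon$, we obtain

$$\log|\mu|=\frac{9\lambda s(1-s^3)}{2\beta^3}\,\varepsilon^2+O(\varepsilon^3),$$

which is positive for small $\varepsilon$. The lemma now follows from (2.11) and $\|g_1\|\le4$, with $\varrho=|\mu|$. □

Let

$$X=\Big(\bigoplus_{j,n\in\mathbb N}E(\varepsilon_0/j,n)\Big)_{\ell_2},$$

regarded as a real Banach space. It is separable and satisfies $(\mathrm N_{1.9})$. By Lemma 2.1, it has an equivalent norm that is uniformly convex and uniformly smooth. Our theorems concern all equivalent norms, so we may continue to compute with the sum norm $\|\cdot\|$.

For a continuous convex function $\varphi:X\to\mathbb R$ and $x^*\in\partial\varphi(x)$, write

$$D_{x,x^*}(h)=\varphi(x+h)-\varphi(x)-x^*(h).$$

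Call $x$ *$s$-balanced* if, for some $x^*\in\partial\varphi(x)$, we have $D_{x,x^*}(-sh)\le D_{x,x^*}(h)$ for every $h\in X$.

**Lemma 2.11.** *Let $x_0^*\in\partial\varphi(x_0)$ and $\rho>0$, and suppose that*

$$\eta:=\inf_{\|h\|\ge\rho}D_{x_0,x_0^*}(h)>0.$$

*Then, for every $s\in(0,1)$, some $x$ with $\|x-x_0\|\le\rho$ is not $s$-balanced.*

*Proof.* Suppose that all these points are $s$-balanced, and let $B>3$. By Lemma 2.10, in some summand of $X$ the norms $\|u_k(b)\|$ exceed $B$. Let $k$ be the first index at which this happens, and put $t=\rho/B$. Write $\mathbb E$ for the mean over $\Gamma$.

For $1\le j\le k$, set

$$y=x_0+tP_ju_{j-1},\qquad h=t(I-P_j)u_{j-1}.$$

On each left coset of $\Gamma_j$, the function $y$ is constant and lies within distance $\rho$ of $x_0$, while $h$ has mean zero. Apply the balancing inequality at this value of $y$ and average over the coset. The linear terms vanish, and we get

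$$\mathbb E\varphi(x_0+tu_j)=\mathbb E\varphi(y-sh)\le\mathbb E\varphi(y+h)=\mathbb E\varphi(x_0+tu_{j-1}).$$

Since $\mathbb Eu_k=\mathbb Eu_0$ and $\|tu_k(b)\|>\rho$ for every $b$, it follows that

$$\eta\le\mathbb ED_{x_0,x_0^*}(tu_k)\le\mathbb ED_{x_0,x_0^*}(tu_0)\le\sup_{\|h\|\le3\rho/B}D_{x_0,x_0^*}(h).$$

By continuity, the last term tends to zero as $B\to\infty$. This is a contradiction. □

*Proof of Theorem 2.3.* Let $|\cdot|$ be an equivalent norm and put $\varphi=|\cdot|^2$. An $\omega$-averaged mapping is $\omega'$-averaged for every $\omega'\in(\omega,1)$, so we may assume that $\omega\ge1/2$. Set $s_0=1/\omega-1$ and $s=s_0/4$.

For $|x|=1$, the norm-one projections onto $\mathbb Rx$ are the operators $P=x^*(\cdot)x$ with $|x^*|=x^*(x)=1$. Let $\mathcal G_\omega$ be the set of unit vectors for which at least one of these projections is $\omega$-averaged.

We claim that each $x\in\mathcal G_\omega$ is $s$-balanced. Let $P$ be such a projection and write $D=D_{x,2x^*}$. The operator $P-s_0(I-P)$ has norm at most one, so

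$$D(-s_0k)\le D(k)\qquad(k\in\ker x^*).$$

Write $h=cx+k$ with $k\in\ker x^*$. Then $D(h)\ge c^2=D(\pm cx)$. By convexity,

$$D(k/2)\le\tfrac12D(h)+\tfrac12D(-cx)\le D(h).$$

Another use of convexity gives

$$D(-sh)\le\tfrac12D(-2scx)+\tfrac12D(-s_0k/2)\le\big(2s^2+\tfrac12\big)D(h)\le D(h).$$

This proves the claim. By homogeneity, positive multiples of points of $\mathcal G_\omega$ are $s$-balanced too. The origin is also $s$-balanced.

(i) Lemma 2.11 applies at $x_0=0$. Hence $\mathcal G_\omega$ is not the whole unit sphere.

(ii) The set $\mathcal G_\omega$ is closed. Indeed, if $x_j\to x$ in $\mathcal G_\omega$, a subsequence of the associated functionals converges weak\*. The associated projections then converge pointwise to an $\omega$-averaged norm-one projection onto $\mathbb Rx$.

Let $|x_0|=1$, and let $x_0^*$ be a norming functional. Suppose that $D_{x_0,2x_0^*}(h_j)\to0$. Since this quantity is at least $(|x_0+h_j|-1)^2$, we get $|x_0+h_j|\to1$, and then $x_0^*(h_j)\to0$. Thus $|2x_0+h_j|\to2$, and local uniform convexity gives $h_j\to0$.

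So Lemma 2.11 applies at $x_0$ for every $\rho>0$. It yields unit vectors outside $\mathcal G_\omega$ arbitrarily close to $x_0$. Therefore $\mathcal G_\omega$ is nowhere dense, and $\bigcup_{m\ge2}\mathcal G_{1-1/m}$ is meager in the unit sphere. □

*Proof of Theorem 2.4.* Let $\Omega$ be the product of the finite groups used for the summands of $X$, with Haar probability measure. Let $P_l$ be averaging over right translation by the product of their subgroups $\Gamma_l$. On functions of a single coordinate, it is the operator defined before (2.9).

(i) On scalar $L_2(\Omega)$, the operator $T_\lambda$ is a product of relaxed orthogonal projections, so its powers converge strongly [5, 20]. For $0<\lambda\le1$, it has norm at most one on $L_2(\Omega;X)$. By density, its powers converge strongly there as well, to a projection $T_\infty$ of norm at most one onto $\operatorname{Fix}(T_\lambda)$.

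Let $z$ be the unique fixed point of $T_\infty\circ f$. Following the comparison argument of Suzuki [21], define $y_1=z$ and $y_{n+1}=\alpha_nf(z)+(1-\alpha_n)T_\lambda y_n$. Then

$$y_{n+1}-z=\sum_{k=1}^n\alpha_k\prod_{j=k+1}^n(1-\alpha_j)\,T_\lambda^{n-k}\big(f(z)-z\big).$$

The weights have sum at most one, and $T_\lambda^m(f(z)-z)\to0$. By (C1), the total weight of any fixed number of final terms tends to zero. Hence $y_n\to z$.

If $\alpha<1$ is the contraction constant of $f$, then

$$\|x_{n+1}-y_{n+1}\|\le\big(1-(1-\alpha)\alpha_n\big)\|x_n-y_n\|+\alpha\alpha_n\|y_n-z\|.$$

By (C2), this implies $x_n-y_n\to0$. So $x_n\to z$.

(ii) Put $s=\lambda-1$, and fix $j$ so large that Lemma 2.10 applies to $\varepsilon=\varepsilon_0/j$. In the summand $E(\varepsilon,3n)$ we have $T_\lambda^nu_0=u_{3n}$. Hence, for the sum norm,

$$\|T_\lambda^n\|\ge\tfrac13(c_0\varrho^{3n}-c_1)\quad(n\in\mathbb N).$$

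The exponential growth rate is unchanged by renorming.

For $f=0$, we have $x_{n+1}=\prod_{k\le n}(1-\alpha_k)\,T_\lambda^nx_1$. By (C1), the $n$th root of the scalar factor tends to one. The norms of these operators therefore tend to infinity, and the Banach–Steinhaus theorem completes the proof. □

Lemma 2.11 applies to more than norms. For a Gâteaux differentiable convex function $\varphi$, let

$$D_\varphi(y,x)=\varphi(y)-\varphi(x)-\varphi'(x)(y-x)$$

be its Bregman distance. An inequality of the form $D_\varphi(x,y)\le cD_\varphi(y,x)$ expresses positivity of the symmetry coefficient, which Bauschke, Bolte and Teboulle [22] use to enlarge step sizes.

**Corollary 2.12.** *Let $\varphi:X\to\mathbb R$ be continuous, convex and Gâteaux differentiable, with $\varphi(x)\to\infty$ as $\|x\|\to\infty$. Then there is no constant $c$ such that $D_\varphi(x,y)\le cD_\varphi(y,x)$ for all $x,y\in X$.*

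*Proof.* Suppose that such a constant $c\ge1$ exists. The function $v(t)=D_\varphi(x+th,x)$ satisfies $tv'(t)\le(c+1)v(t)$ for $t>0$, so $v(2)\le2^{c+1}v(1)$. Apply this at the base point $x+h$ in the direction $-h$. By convexity along the line,

$$D_\varphi(x-h,x)\le D_\varphi(x-h,x+h)\le2^{c+1}D_\varphi(x,x+h)\le c\,2^{c+1}D_\varphi(x+h,x).$$

Thus every point is $s$-balanced for $s=(c\,2^{c+1})^{-1}$. Since $X$ is reflexive, $\varphi$ has a minimizer $x_0$. Lemma 2.11 at $x_0$, with $\rho$ large, gives a contradiction. □

*Remark 2.13.* Suppose that the equivalent norm in Theorem 2.3 is uniformly convex. The projections $P$ in (ii) are then firmly nonexpansive and strongly quasinonexpansive, and $I-P$ is demiclosed at zero. Yet none of them equals $(1-\omega)I+\omega S$ with $S$ quasinonexpansive and $\omega\in(0,1)$. This extends the phenomenon of [4, Example 2.9] from $\omega<1/2$ to the whole range of $\omega$.

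*Remark 2.14.* If $X$ is replaced by a Hilbert space, the proof of Theorem 2.4(i) works for all $0<\lambda<2$. If it is replaced by a space from Proposition 1.2, then (1.2) gives the range $0<\lambda\le1+\tan^2(\pi\theta/4)$. For $0<\lambda\le1$, the proof works in every Banach space. So uniform convexity and uniform smoothness alone guarantee no over-relaxation. Theorem 2.4(ii) also shows that no equivalent norm on $L_2(\Omega;X)$ makes all of $P_1,P_2,P_3$ averaged.

*Remark 2.15.* By Proposition 1.2, $X$ is not isomorphic to a quotient of a subspace of any $[Y,H]_\theta$. The relation between these spaces and superreflexivity was studied by Pisier [9, 23]. A superreflexive space whose unit sphere does not embed uniformly into Hilbert space was recently constructed in [24], where graphs of large girth also appear. We claim no priority for the existence of superreflexive spaces outside Pisier's class. Theorem 2.3 excludes every norm with uniformly averaged projections onto lines, whether or not it comes from interpolation, and we do not know how to deduce it from a nonembedding result.

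## 3. Conclusion

In Hilbert spaces, in $L_p$ for $1<p<\infty$, and in the spaces of Proposition 1.2, firmly nonexpansive mappings are averaged with a uniform constant. We have constructed a uniformly convex and uniformly smooth space in which no renorming restores this property, and in which over-relaxed viscosity approximation can diverge for every $\lambda\in(1,2)$. In general uniformly convex spaces, strong quasinonexpansiveness is therefore a genuinely weaker hypothesis than averagedness, even for projections and even after renorming.

For an arbitrary equivalent norm, we prove the absence of a common averaging constant. Our proof that a single projection fails to be averaged uses local uniform convexity, and we leave open whether that assumption can be removed.
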